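\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{A Short NP-Hardness Proof for\\ Unreliable Job Selection and Sequencing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the Unreliable Job Selection and Sequencing Problem (UJSSP), one
pays for a subset of jobs and runs them on a machine that may break down for
good, with the aim of maximizing expected reward minus cost. Agnetis, Leus,
Perneel and Salvadori proved that UJSSP is NP-hard in the ordinary sense. Their
reduction starts from Product Partition and produces irrational data that must
then be approximated. We prove the same theorem directly from Partition. The
instance has integer costs and explicit rational probabilities and rewards, and
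its analysis consists of multiplying out one product and completing a square.
\end{abstract}

\vspace{2ex}\noindent\textbf{Keywords: unreliable jobs, job selection,
computational complexity, Partition}

\section{Introduction}\label{sec:intro}

When a breakdown ends all production, each job placed on a machine puts the jobs
behind it at risk, and some jobs may not be worth preparing at all.
\citet{agnetis2025} model this trade-off as follows. Every job $j$ in a set
$J=\{1,\dots,n\}$ comes with a cost $c_j\geq 0$, a reward $r_j\geq 0$ and a
success probability $\pi_j\in[0,1]$. We take these to be rational numbers written
in binary. A planner chooses $S\subseteq J$, pays $c(S)=\sum_{j\in S}c_j$ in
advance, and runs the chosen jobs in some order $\sigma(1),\dots,\sigma(|S|)$.
Once started, job $j$ finishes and earns $r_j$ with probability $\pi_j$.
Otherwise the machine breaks down and nothing more is earned. The expected reward
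and the \emph{expected net profit} are thus
\begin{equation}\label{eq:profit}
R(S,\sigma)=\sum_{k=1}^{|S|}r_{\sigma(k)}\prod_{i=1}^{k}\pi_{\sigma(i)}
\qquad\text{and}\qquad
z(S,\sigma)=R(S,\sigma)-c(S).
\end{equation}
The \emph{Unreliable Job Selection and Sequencing Problem (UJSSP)} asks for a
pair $(S,\sigma)$ with the largest value of $z(S,\sigma)$.

For a fixed set $S$, a best order lists the jobs from the largest to the smallest
\emph{index}
\[
Z_j=\frac{\pi_jr_j}{1-\pi_j}
\]
(see, e.g., \citealp{agnetis2009}; our proof does not use this rule). The
difficulty therefore lies in the choice of $S$, and
\citet[Theorem~3]{agnetis2025} show that it makes UJSSP NP-hard.

This note gives a simpler proof of that theorem. The idea is to make the failure
probabilities very small and proportional to the numbers $a_j$ of a Partition
instance. Up to a small error, two selected jobs $i$ and $j$ then reduce the
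expected reward by $2a_ia_j$ through their interaction, and the costs can supply
the remaining terms of a perfect square. Section~\ref{sec:lit} reviews earlier
reductions and identifies the ideas that we take from them.
Section~\ref{sec:compl} contains the proof and a numerical example, and
Section~\ref{sec:conc} concludes.

\section{Related work}\label{sec:lit}

The objective of UJSSP multiplies probabilities but adds costs, and a reduction
has to reconcile the two operations. \citet{agnetis2025} do so with logarithms.
They start from the Product Partition Problem, whose hardness is due to
\citet{ng2010}. For integers $a_j$ with product $W$, they choose $\pi_j=1/a_j$,
$c_j=\ln a_j$ and $Z_j=\sqrt W$. They then locate the minimum of
$\ln x+\sqrt W/x$, and finally argue that polynomially many bits of the
irrational data suffice. From their proof we keep the device of giving all jobs
the same index, which makes the expected reward telescope.

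Irrational data also occur in reductions for neighboring problems.
\citet{dughmi2026} use a similar product construction, starting from Subset
Product, for a batched version of Pandora's Box. They work with exact logarithms
first and pass to rational approximations afterwards. \citet{goldberg2017} reduce
Subset Sum to a selection problem with an all-or-nothing reward, using rounded
exponentials as probabilities. With identical indices, UJSSP belongs to the class
of concave utility problems studied by \citet{ahmed2011} and
\citet{atamturk2017}, which is NP-hard in general. The weights in that
formulation are the numbers $-\ln\pi_j$, so rational weights again lead to
irrational probabilities.

Small probabilities offer another route. \citet{kapur2022} consider college
applications under a budget constraint. They make the admission probabilities so
small that the objective is nearly linear, and thereby encode a knapsack problem.
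\citet{liu2026} use small probabilities proportional to the numbers of a Subset
Sum instance, together with Bonferroni bounds, for a problem of choosing a list of
sellers. UJSSP has no budget constraint, so a linear approximation of its
objective is trivial to maximize. We therefore keep the quadratic term as well.
Combining the cross terms $a_ia_j$ with suitable linear terms into a square is
the idea behind the NP-hardness of half-product minimization \citep{badics1998}
and of minimizing total weighted completion time with job rejection
\citep{engels2003}. Our contribution is to combine these ingredients into a
direct reduction to UJSSP.

\section{Complexity}\label{sec:compl}

The only outside fact needed in the proof is that the following problem is
NP-complete \citep{karp1972,garey1979}.

\medskip
\emph{Partition.} Given positive integers $a_1,\dots,a_n$ and $b$ with
$\sum_{j=1}^n a_j=2b$, decide whether $\sum_{j\in S}a_j=b$ for some
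$S\subseteq\{1,\dots,n\}$.

\begin{theorem}\label{thm:main}
UJSSP is NP-hard, even if all costs are integers and all jobs have the same
index.
\end{theorem}

\begin{proof}
Take an instance of Partition and put $M=4\prod_{j=1}^n(1+a_j)$. For each $j$,
create a job with
\begin{equation}\label{eq:data}
\pi_j=1-\frac{a_j}{M},\qquad
r_j=\frac{2Ma_j}{\pi_j},\qquad
c_j=a_j(2M-2b+a_j).
\end{equation}
Since $M>2b\geq a_j$, we have $0<\pi_j<1$ and $r_j>0$, and $c_j$ is a positive
integer. The binary length of $M$ is linear in the input size, so these numbers
can be computed exactly in polynomial time.

Fix any $S\subseteq J$ and any order $\sigma$ of $S$, and let
$s=\sum_{j\in S}a_j$. By \eqref{eq:data}, $\pi_jr_j=2M^2(1-\pi_j)$, so every job
has index $2M^2$, and the sum in \eqref{eq:profit} telescopes:
\[
R(S,\sigma)
=2M^2\sum_{k=1}^{|S|}\Biggl(\prod_{i=1}^{k-1}\pi_{\sigma(i)}
   -\prod_{i=1}^{k}\pi_{\sigma(i)}\Biggr)
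=2M^2\Biggl(1-\prod_{j\in S}\Bigl(1-\frac{a_j}{M}\Bigr)\Biggr).
\]
Multiplying out the last product gives
\begin{equation}\label{eq:expand}
R(S,\sigma)=2Ms-2\sum_{i,j\in S,\;i<j}a_ia_j+E,
\end{equation}
where $E$ consists of one term $\pm 2M^{2-|T|}\prod_{j\in T}a_j$ for each
$T\subseteq S$ with $|T|\geq 3$. Hence
\[
|E|<\frac{2}{M}\sum_{T\subseteq J}\,\prod_{j\in T}a_j
=\frac{2}{M}\prod_{j=1}^n(1+a_j)=\frac12 .
\]
Subtracting $c(S)=2Ms-2bs+\sum_{j\in S}a_j^2$ from \eqref{eq:expand}, we obtain
\begin{equation}\label{eq:square}
z(S,\sigma)=2bs-s^2+E=b^2-(s-b)^2+E.
\end{equation}
If $s=b$, then $z(S,\sigma)>b^2-\frac12$. If $s\neq b$, then $(s-b)^2\geq 1$ and
$z(S,\sigma)<b^2-\frac12$. Thus an expected net profit of at least $b^2-\frac12$
is attainable if and only if the Partition instance has a solution.
\end{proof}

The rewards can be made integral too: multiply all rewards, all costs and the
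threshold by $\prod_{j=1}^n(M-a_j)$, an integer of polynomial binary length.
Also, \eqref{eq:profit} can be evaluated exactly in polynomial time, so the
decision version of UJSSP is NP-complete.

Like the original result, Theorem~\ref{thm:main} gives NP-hardness in the
ordinary sense. For integer costs this cannot be improved to strong NP-hardness
unless $\mathrm{P}=\mathrm{NP}$, because the dynamic program of
\citet{agnetis2025} solves such instances with $O(n\sum_{j}c_j)$ arithmetic
operations.

\begin{example}\label{ex:1}
Let $(a_1,a_2,a_3)=(1,2,3)$, so that $b=3$ and $M=96$. Table~\ref{tab:ex} lists
the resulting jobs. A set of at most two jobs has $E=0$, and by \eqref{eq:square}
its profit is exactly $9-(s-3)^2$. This equals $0$ for $\emptyset$, $5$ for
$\{1\}$ and $\{2,3\}$, $8$ for $\{2\}$ and $\{1,3\}$, and $9$ for $\{3\}$ and
$\{1,2\}$. The full set has profit $E=1/8$. The threshold $8.5$ is reached only
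by $\{3\}$ and $\{1,2\}$, the two sides of the unique balanced partition.
\end{example}

\begin{table}[htbp]
\centering
\begin{tabular}{ccccc}
$j$ & $a_j$ & $\pi_j$ & $c_j$ & $r_j$\\ \hline
1 & 1 & $95/96$ & 187 & $18432/95$\\
2 & 2 & $47/48$ & 376 & $18432/47$\\
3 & 3 & $31/32$ & 567 & $18432/31$\\ \hline
\end{tabular}
\caption{The jobs constructed in Example~\ref{ex:1}.\label{tab:ex}}
\end{table}

\section{Conclusions}\label{sec:conc}

We have derived the NP-hardness of UJSSP from Partition by expanding a finite
product. The argument dispenses with three ingredients of the original proof: the
hardness of Product Partition, the minimization of a transcendental function, and
the approximation of irrational data. It also shows that the pairwise
interactions between jobs already suffice to make the selection hard.

The reduction does not address two questions raised by \citet{agnetis2025}. Its
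rewards vary from job to job, so it says nothing about the case of identical
rewards. Its numbers are exponentially large, so it does not decide whether UJSSP
with fractional costs is strongly NP-hard.

\end{document}
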